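\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\LE}{\mathrm{LE}}

\title{Survival analysis from undated records:\\ exact minimax rates for semi-Markov multi-state models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study censored multi-state records that contain the sequence of visited states and the total duration, but none of the intermediate dates. The process is semi-Markov with completely arbitrary holding-time distributions, and no sample size allows these distributions to be estimated uniformly. We show that the whole hitting-time distribution, including the part beyond follow-up, can nevertheless be estimated at the parametric rate, and we determine the exact cost of the extrapolation. With $n$ individuals and $d$ transient states, each visited at most $H$ times on average, the minimax squared uniform error has order $H^{d+1}/n$ when the length of follow-up varies between individuals, and $H^{d+2}/n$ when it is fixed. One temporally consistent estimator, with no tuning parameter, attains both rates. By comparison, the order is $H^d/n$ when the dates are recorded and $H^{4d-1}/n$ when the states are not. With covariates, a kernel version of the estimator attains the optimal nonparametric rate.
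\end{abstract}

\textit{Some key words :} Survival analysis, semi-Markov model, first hitting-time, deconvolution, minimax rate, loop erasure.

\section{Introduction}

In many survival studies, follow-up ends long before most individuals have met the event of interest. A main reason for using a multi-state model \cite{And02} is that the intermediate transitions seen during the study can be recombined to describe longer histories, and in particular to estimate the proportion of cured individuals \cite{Ami18}. Homogeneous Markov models do this at the price of exponential holding times. Semi-Markov models leave the holding-time distributions free, and their nonparametric estimation from censored data is classical \cite{Lag78,Gil80}. The recent work \cite{Tre26} gives asymptotic theory for hitting-time functionals. All these methods require the date of every transition. At the other extreme, the phase-type cure models of \cite{Bla26} treat the states as hidden and are fitted by parametric likelihood.

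The recombination of transitions is formalized by temporal consistency, which was brought to survival analysis in \cite{May22}. Its statistical benefits for the estimation of means from fully observed trajectories are studied in \cite{Che23,Mou24}. Escobar-Bach, Popier and Sahin \cite{EPS26} recently used it to estimate hitting-time densities and cure rates in continuous time. Their data have a special form. Each individual is followed for a limited number of jumps, and the record consists of the successive states and the \emph{total} elapsed time. We call such a record \emph{undated}. In \cite{EPS26} the missing dates are harmless, because all the holding times of an individual are assumed exponential with one common rate, whatever the state. This would mean, for instance, that remission and relapse last equally long on average. The analysis also assumes a lower bound on the mean number of observed visits to each state.

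Without the common exponential law, undated records lead to a deconvolution problem in which no component is known. Related problems appear in decompounding \cite{Buc03} and network delay tomography \cite{LoP02,Che07}, where the aim is to recover the components. Even with a known error law, deconvolution may allow only logarithmic rates \cite{Fan91}. Means can be handled by linear regression on the visit counts, as in learning from trajectory feedback \cite{Efr21}, but this does not give a survival curve. To our knowledge, no rate of convergence was available for the hitting-time distribution in this setting.\\

\noindent
In this article, we remove every assumption on the holding times, as well as the lower bound on the visits, and we find the minimax risk. Suppose that there are $d$ transient states and that each is visited at most $H$ times on average. The parameter $H$ measures how far the histories extend beyond follow-up. We prove that the minimax squared error for the survival function, in the uniform norm on the whole half-line, has order $\min(1,H^D/n)$ simultaneously in $n$ and $H$, with the following exponents.
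\begin{center}
\begin{tabular}{lc}
Content of a record & $D$\\ \hline
states and dates & $d$\\
states and total duration, variable follow-up & $d+1$\\
states and total duration, fixed follow-up & $d+2$\\
number of jumps and total duration & $4d-1$
\end{tabular}
\end{center}
The two middle lines, which concern the data of \cite{EPS26}, are our main result. They show that the hitting-time distribution escapes the ill-posedness of the deconvolution, and that all the dates together are worth one factor $H$ in sample size. They also show that following everybody for the same number of jumps costs a second factor $H$. For large $H$, a study thus gains from ending half of its records one jump earlier.

The estimator fits holding-time distributions that may be far from the true ones. The proof shows that their errors cancel along every history. We pass from the true law of the duration of a long history to the fitted one by a sequence of substitutions, each involving one short observable record. The difficulty is to use only records that occur often enough. The substitutions resemble the moves of Diaconis and Sturmfels \cite{Dia98}, and we count them with the classical formula for loop-erased paths \cite{Wil96,Law10}.\\

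\noindent
Section \ref{sec:model} presents the model, the estimator and the minimax rates. Section \ref{sec:kernel} adds covariates. The technical lemmas and all the proofs are collected in Section \ref{sec:proof}.

\section{Model description and inference}\label{sec:model}

\subsection{Model}

The finite state space is a disjoint union $\X=\{0\}\cup B\cup C\cup\{\Delta\}$. Every individual starts from $0$ and never returns there, which can always be arranged by duplicating the initial state. The set $B$ consists of $d\geq1$ transient states. The non-empty set $C$ of cured states cannot be left. The terminal states are merged into the single absorbing state $\Delta$.

The jump chain $(Y_i)_{i\geq0}$ has transition matrix $p$. As in \cite{EPS26}, a jump from a state to itself is allowed. Given the jump chain, the holding times $E_i-E_{i-1}$, with $E_0=0$, are independent, and a transition from $x$ to $y$ takes a time with law $\mu_{xy}$. The $\mu_{xy}$ are arbitrary probability measures on $[0,\infty)$. We put
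\[
S=\inf\{i\geq 0,\ Y_i=\Delta\},\qquad T=E_S,
\]
with $T=\infty$ if $S=\infty$. The target is the sub-probability measure $U=\P(T\in\cdot\,)$ on $[0,\infty)$, whose missing mass is the cure rate. Errors are measured in the Kolmogorov norm
\[
\|\nu\|=\sup_{t\geq0}|\nu([0,t])|,
\]
which controls both the survival function and the cure rate.

For $x,y\in\{0\}\cup B$, let $G(x,y)=\sum_{i\geq0}p^i(x,y)$ be the mean number of visits to $y$ starting from $x$. For $H\geq1$, we consider the class
\[
\Theta(H)=\Big\{(p,\mu),\ \max_{x\in B}G(x,x)\leq H\Big\}.
\]
Note that $G(x,y)\leq G(y,y)\leq H$ on this class.

Follow-up is limited to $L\geq1$ jumps, where $L$ is independent of the process. With $M=L\wedge S$ and $\delta=\ind_{\{S\leq L\}}$, the sample consists of $n$ independent copies of the undated record
\[
\big(E_M,\ \delta,\ (Y_i)_{i=0,\ldots,M}\big).
\]
The minimax risk is
\[
\mathcal R_n(H)=\inf_{\widehat U}\ \sup_{(p,\mu)\in\Theta(H)}\E\|\widehat U-U\|^2,
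\]
where the estimators may depend on $H$, on the partition of $\X$ and on the law of $L$. The next lemma describes two obstacles.

\begin{lem}\label{lem:obstacles}
Let $H\geq2$.
\begin{enumerate}
\item[(i)] For any $n$, any law of $L$, any $x\in B$ and any estimator $\widehat\mu$, we have $\sup_{\Theta(H)}\E\|\widehat\mu-\mu_{x\Delta}\|\geq1/2$.
\item[(ii)] If $L=2d$ almost surely, then $U$ is not identifiable in $\Theta(H)$.
\end{enumerate}
\end{lem}

The first point rules out the route of \cite{EPS26}, where the risk is deduced from that of the model parameters. The second shows that $2d+1$ is the right threshold in the set
\[
\mathcal L=\{k\geq2d+1,\ \P(L=k)>0\},
\]
which we shall require to be non-empty.\\

\noindent
\textbf{Notation} : A path $\omega=(x_0,\ldots,x_j)$ has length $|\omega|=j$, weight $p_\omega=\prod_ip(x_{i-1},x_i)$ and duration law $\mu^\omega=\mu_{x_0x_1}*\cdots*\mu_{x_{j-1}x_j}$. An \emph{itinerary} is a path of positive length starting from $0$. It is \emph{complete} if it ends at $\Delta$ and its intermediate states lie in $B$. The letter $\beta$ always denotes a complete itinerary, so that $U=\sum_\beta p_\beta\mu^\beta$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $|\X|$ and on the law of $L$.

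\subsection{Temporal consistency}

Let $N_x$ be the number of records containing a transition from $x$. Let $p_n(x,\cdot)$ be the empirical distribution of the state that follows the first visit to $x$ in these records, with $p_n(x,\cdot)=0$ if $N_x=0$.

For an itinerary $\gamma$, let $N_\gamma$ be the number of records with $(Y_0,\ldots,Y_M)=\gamma$, and let $F_\gamma$ be the empirical distribution of their total durations. For a family $\nu=(\nu_{xy})$ of probability measures on $[0,\infty)$, define
\[
J(\nu)=\sum_{\gamma,\ N_\gamma>0}a_\gamma\sqrt{N_\gamma}\,\|\nu^\gamma-F_\gamma\|,\qquad a_\gamma=(2|\X|)^{-|\gamma|},
\]
and choose $\mu_n$ such that $J(\mu_n)\leq\inf J+1$. Here and below, approximate minimizers are taken universally measurable, which is possible for Borel criteria on standard Borel spaces \cite[Proposition 7.50]{Ber78}.

We then run the recursion of \cite{May22,EPS26} with measures in place of numbers. Let $U_{n,0}(x)$ be the unit mass at time $0$ if $x=\Delta$, and the zero measure otherwise. We set
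\[
U_{n,j}(x)=\ind_{\{x\neq\Delta\}}\sum_{y\in\X}p_n(x,y)\,\mu_{n,xy}*U_{n,j-1}(y),\qquad U_n=\sum_{j\geq1}U_{n,j}(0).
\]
This estimator uses neither $H$, nor the law of $L$, nor the distinction between $B$ and $C$.

\begin{theorem}\label{thm:main}
Assume that $\E[e^{aL}]<\infty$ for some $a>0$. The following holds for all $n\geq1$ and $H\geq1$.
\begin{enumerate}
\item[(i)] If $\mathcal L$ has at least two elements, then
\[
\mathcal R_n(H)\asymp\min\Big(1,\frac{H^{d+1}}n\Big).
\]
\item[(ii)] If $L$ is equal to a constant $\ell\geq2d+1$, then
\[
\mathcal R_n(H)\asymp\min\Big(1,\frac{H^{d+2}}n\Big).
\]
\end{enumerate}
Both upper bounds are attained by $U_n$ and need no moment condition. The upper bound in (ii) holds whenever $\mathcal L\neq\emptyset$.
\end{theorem}

The moment condition is that of \cite{EPS26}, and the shifted Poisson follow-ups used there fall under (i). The upper bounds rest on a deterministic inequality. Let $\Gamma_0$ be the set of complete itineraries of length at most $2d+1$. For $k\geq1$, let $\Gamma_k$ be the set of itineraries of length $k$ that stay in $B$ after leaving $0$.

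\begin{prop}\label{prop:stability}
Let $2d+1\leq k\leq k'$ and $\Gamma=\Gamma_0\cup\Gamma_k\cup\Gamma_{k'}$. Put $D=d+1$ if $k<k'$ and $D=d+2$ if $k=k'$. For any $(p,\mu)\in\Theta(H)$ and any family $\nu$ of holding-time distributions,
\begin{align}
\sum_\beta p_\beta\|\nu^\beta-\mu^\beta\|&\lesssim H^{D/2}\sum_{\gamma\in\Gamma}\sqrt{p_\gamma}\,\|\nu^\gamma-\mu^\gamma\|,\label{eq:sharp}\\
\sum_\beta p_\beta\|\nu^\beta-\mu^\beta\|&\lesssim H^{2d}\sum_{\gamma\in\Gamma_0}p_\gamma\,\|\nu^\gamma-\mu^\gamma\|.\label{eq:crude}
\end{align}
The constant depends only on $(d,k,k')$ in (\ref{eq:sharp}), and only on $d$ in (\ref{eq:crude}).
\end{prop}

The weight $\sqrt{p_\gamma}$ in (\ref{eq:sharp}) compensates exactly for the statistical error $(np_\gamma)^{-1/2}$ on the itinerary $\gamma$. This is why no lower bound on the transition probabilities is needed.

\subsection{Other records and cure rate}

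We now compare undated records with two other kinds of data. A \emph{dated} record is $(Y_i,E_i)_{i\leq M}$, and an \emph{unlabelled} record is $(E_M,\delta,M)$.

\begin{theorem}\label{thm:other}
Assume that $\mathcal L\neq\emptyset$ and that $\E[e^{aL}]<\infty$ for some $a>0$. For all $n\geq1$ and $H\geq1$, the minimax risk for $U$ over $\Theta(H)$ is
\[
\asymp\min(1,H^d/n)\ \text{ with dated records},\qquad\asymp\min(1,H^{4d-1}/n)\ \text{ with unlabelled records}.
\]
The minimax squared error for the cure rate is $\asymp\min(1,H^d/n)$ with dated or undated records, and $\asymp\min(1,H^{4d-1}/n)$ with unlabelled records.
\end{theorem}

For dated records, the estimator assembles artificial trajectories from observed transitions, an idea found in \cite{Fon10}. For unlabelled records, we transfer to the convolution algebra the finite-recurrence argument that identifies functions of Markov chains \cite{Gil59}. Exponents close to $4d$ are familiar from finite mixtures \cite{Hei18}.

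\begin{rem}\label{rem:scale}
Only the ratio between horizon and follow-up matters. If $L$ is replaced by $mL$ for an integer $1\leq m\leq H$, the minimax rates of Theorems \ref{thm:main} and \ref{thm:other} hold with $H/m$ in place of $H$, and with constants independent of $m$.
\end{rem}

\begin{rem}
As in \cite{EPS26}, follow-up is counted in jumps. Under a bounded calendar follow-up, the tails of arbitrary holding times are not identifiable \cite{Tre26}. We have not optimized the dependence of the constants on $d$, and we make no claim about the cost of minimizing $J$, which is not convex.
\end{rem}

\section{Kernel based approach}\label{sec:kernel}

Each individual now carries an observed covariate $Z\in\mathbb R^q$. Given $Z=z$, the process has parameters $(p_z,\mu_z)\in\Theta(H)$ and hitting-time distribution $U_z$, and it is independent of $L$. We fix a point $z$.

\paragraph{Assumption $(\mathcal H)$}: There exist $0<\alpha\leq1$ and positive constants $h_0,f_0,\kappa,c_0$ such that, whenever $|z'-z|\leq h_0$,
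\begin{itemize}
\item[-] $Z$ has a density at least $f_0$ at $z'$, and $\P(L\geq2d+1\,|\,Z=z')\geq\kappa$,
\item[-] $|p_{z'}(x,y)-p_z(x,y)|+\|\mu_{z',xy}-\mu_{z,xy}\|\leq c_0|z'-z|^\alpha$ for all $x,y\in\X$.
\end{itemize}

\noindent
No regularity is required of the censoring distribution. We use the uniform kernel: $U_{n,z}$ is the estimator of Section \ref{sec:model}, computed from the records with $|Z_i-z|\leq h$, where $h=h_0n^{-1/(2\alpha+q)}$.

\begin{theorem}\label{thm:kernel}
Under $(\mathcal H)$, with a constant depending only on $|\X|$, $H$, $q$ and the constants of $(\mathcal H)$,
\[
\E\|U_{n,z}-U_z\|^2\lesssim n^{-\frac{2\alpha}{2\alpha+q}}.
\]
Suppose in addition that each $\mu_{z,xy}$ is exponential with a state-dependent rate $\lambda_z(x)\in[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. Among the hitting-time distributions of all such exponential models in $\Theta(H)$, take one closest to $U_{n,z}$ up to $1/n$, and let $f_{n,z}$ be its density. Then the density $f_z$ of $U_z$ satisfies
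\[
\E\left[\int_0^\infty\big(f_{n,z}(t)-f_z(t)\big)^2dt\right]\lesssim n^{-\frac{2\alpha}{2\alpha+q}},
\]
where the constant also depends on $\lambda_{\min}$ and $\lambda_{\max}$.
\end{theorem}

The rate cannot be improved. When the first jump leads to $\Delta$ or to $C$, the problem contains pointwise H\"older regression with a binary response, for which this rate is optimal \cite{Sto80}. For a given initial state, the second bound removes from \cite[Theorem 3.1]{EPS26} the common jump rate, the lower bound on the visits and the factor due to the truncation of the recursion.

\section{Proof}\label{sec:proof}

In the examples below, $B=\{1,\ldots,d\}$. Unless stated otherwise, the first jump goes to $1$, the states of $C$ jump to themselves in unit time, and unused states of $B$ jump to $\Delta$.

\subsection{Proof of Lemma \ref{lem:obstacles}}

For (i), take the chain $0\to x\to\Delta$. The first holding time is uniform on $[0,A]$. The second equals $1$ in one model and $2$ in the other. The two laws $\mu_{x\Delta}$ are at distance $1$, whereas the samples are at total variation distance at most $n/A$. The two risks therefore sum to at least $1-n/A$, and we let $A\to\infty$.

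For (ii), let the chain run through $0,1,\ldots,d$, and jump from $d$ to $1$ or to $\Delta$ with equal probabilities. The holding time is $t_0$ at $0$, $t_1$ at $d$, and zero elsewhere. Then $G(x,x)=2$ on $B$. If $L=2d$, every record contains exactly one transition from $d$, so that $E_M=t_0+t_1$. The choices $(t_0,t_1)=(2,1)$ and $(1,2)$ give the same law of the data, while $\P(T\leq4)$ equals $3/4$ and $1/2$ respectively.

\subsection{Technical lemmas}

We use three standard facts. First, $\|\nu*\nu'\|\leq\|\nu\|\,|\nu'|$ for finite signed measures, where $|\nu'|$ is the total variation norm. Second, the empirical distribution $F$ of $N$ independent draws from a law $\nu$ satisfies $\E\|F-\nu\|^2\leq1/N$, by integration of the bound $\P(\|F-\nu\|>t)\leq2e^{-2Nt^2}$ of \cite{Mas90}. Third, a binomial variable $N$ with parameters $(n,\pi)$ satisfies
\begin{equation}\label{eq:binomial}
\E\left[\frac1{N+1}\right]\leq\frac1{(n+1)\pi}.
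\end{equation}

We write $\omega[i,j]$ for the part of a path between steps $i$ and $j$, and we denote concatenation by juxtaposition. The loop erasure $\LE(\omega)$ is the self-avoiding path obtained by reading $\omega$ and deleting each cycle as soon as it closes. If a cycle $c$ closes at step $t$ and $u=\LE(\omega[0,t])$, then $\LE(\omega[0,t-1])$ followed by step $t$ is the path $uc$.

In the next two lemmas, $(p,\mu)\in\Theta(H)$ and $\tilde p$ is a matrix with $0\leq\tilde p\leq p$. For $V\subset B$, let $\tilde p_V$ be its restriction to $V$, and put
\[
G_V=(I-\tilde p_V)^{-1},\qquad\Lambda(V)=1/\det(I-\tilde p_V),\qquad\Lambda(\emptyset)=1.
\]
The first lemma is classical, see \cite[Chapter 9]{Law10}.

\begin{lem}\label{lem:erasure}
For any enumeration $y_1,\ldots,y_j$ of $V$,
\begin{equation}\label{eq:product}
\Lambda(V)=\prod_{i=1}^jG_{V\setminus\{y_1,\ldots,y_{i-1}\}}(y_i,y_i),
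\end{equation}
and each factor lies in $[1,H]$. For any self-avoiding path $\eta$, the paths with loop erasure $\eta$ whose erased cycles lie in $V$ have total $\tilde p$-weight at most $\tilde p_\eta\Lambda(V)$.
\end{lem}

\begin{proof}
Cramer's rule gives $G_V(y,y)=\Lambda(V)/\Lambda(V\setminus\{y\})$, hence (\ref{eq:product}). Moreover, $1\leq G_V(y,y)\leq G(y,y)$. A path with loop erasure $\eta=(x_0,\ldots,x_l)$ is obtained by inserting at each $x_i$ a closed path that avoids $x_0,\ldots,x_{i-1}$. Summing over the closed paths in $V$ multiplies $\tilde p_\eta$ by the factors $G_{V\setminus\{x_0,\ldots,x_{i-1}\}}(x_i,x_i)$ for $x_i\in V$. These are the first factors of (\ref{eq:product}) for a suitable enumeration.
\end{proof}

For $x\in\{0\}\cup B$, let $w_x$ be the total $p$-weight of the self-avoiding paths from $0$ to $x$, with $w_0=1$. None of these paths extends another, and each has at most $d$ steps. The probability $\pi_x$ that a record contains a transition from $x$ therefore satisfies, by Lemma \ref{lem:erasure},
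\begin{equation}\label{eq:coverage}
\pi_x\geq\P(L\geq d+1)\,w_x,\qquad G(0,x)\leq H^dw_x.
\end{equation}

The next lemma shows that, in the absence of likely self-loops, it takes two states to produce one factor $H$.

\begin{lem}\label{lem:half}
If $\tilde p(x,x)\leq1/2$ for all $x\in V$, then $\Lambda(V)\Lambda(B)\lesssim H^d$, with a constant depending only on $d$.
\end{lem}

\begin{proof}
We view the missing mass of $\tilde p$ as a way of leaving $V$. From $x\in V$, the chain moves to another state of $V$ or leaves $V$ with probability at least $1/2$. One of these at most $d$ options, say $\varphi(x)$, has probability at least $1/(2d)$. The cycles of $\varphi$ are disjoint and have length at least two, so there are at most $|V|/2$ of them.

Enumerate $V$ by listing first one state from each cycle, and let $V'$ be the set of the remaining states. From any state of $V'$, the chain follows $\varphi$ out of $V'$ within $d$ steps with probability at least $(2d)^{-d}$. The factors of (\ref{eq:product}) indexed by $V'$ are thus at most $d(2d)^d$, and $\Lambda(V)\lesssim H^{|V|/2}$. Finally, enumerating $B\setminus V$ before $V$ gives $\Lambda(B)\leq H^{d-|V|}\Lambda(V)$.
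\end{proof}

\subsection{Proof of Proposition \ref{prop:stability}}

\paragraph{Moves.}
Since convolution is commutative, $\mu^\omega$ depends only on the multiset of edges of $\omega$. We use additive notation for multisets. Fix $\beta$, and let each occurrence of an edge in $\beta$ be either \emph{unmarked} or \emph{marked}. To a marking we attach the convolution of the laws $\mu_{xy}$ over the unmarked edges and of the laws $\nu_{xy}$ over the marked ones.

A \emph{move along} $\gamma\in\Gamma$ either marks an unmarked sub-multiset equal to $\gamma$, or unmarks a marked one. It changes the convolution by $\pm(\nu^\gamma-\mu^\gamma)$ convolved with a probability measure. Suppose that we can pass from no marked edge to all edges marked, using $m_\gamma(\beta)$ moves along each $\gamma$. Then
\begin{equation}\label{eq:moves}
\sum_\beta p_\beta\|\nu^\beta-\mu^\beta\|\leq\sum_{\gamma\in\Gamma}\bar m_\gamma\|\nu^\gamma-\mu^\gamma\|,\qquad\bar m_\gamma=\sum_\beta p_\beta m_\gamma(\beta).
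\end{equation}
To prove (\ref{eq:sharp}), we construct moves such that $\bar m_\gamma^2\lesssim H^Dp_\gamma$.

Put $K=k+k'$. Let $\Sigma(\beta)$ be the set of states $x\in B$ such that $p(x,x)>1/2$ and $\beta$ contains the edge $(x,x)$ at least $K$ times. Write $\beta=\beta_1\beta_2$, where $\beta_1$ ends at the first visit to $\Sigma(\beta)$. If this set is empty, $\beta_1=\beta$. Let $\eta=\LE(\beta_1)$.

\paragraph{First stage.}
We mark the erased cycles of $\beta_1$ in the order in which they close. Suppose that $c$ closes at step $t$, and put
\[
u=\LE(\beta[0,t]),\qquad\sigma=\LE(\beta[t,|\beta|]).
\]
The unmarked edges are those of $u+c+\beta[t,|\beta|]$, so they contain $uc\sigma$. Since $|uc|\leq d+1$ and $|\sigma|\leq d$, both $uc\sigma$ and $u\sigma$ belong to $\Gamma_0$. We mark $uc\sigma$ and then unmark $u\sigma$. The net effect is to mark $c$.

At the end of this stage, the unmarked edges are $\eta+\beta_2$. If $\Sigma(\beta)=\emptyset$, we put $b=\eta\in\Gamma_0$ and finish by marking $b$.

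\paragraph{Second stage.}
Otherwise, let $x_*$ be the first state of $\beta_2$, let $s=(x_*,x_*)$, and put $b=\eta\,\LE(\beta_2)$. We have $|\eta|\leq d$ and $|b|\leq2d$, and $b$ does not contain $s$. Copies of $s$ can be inserted into any itinerary passing through $x_*$. There are two ways of marking copies of $s$ and nothing else.
\begin{itemize}
\item[-] A \emph{complete refill} marks $b+s$ and then unmarks $b$. Both belong to $\Gamma_0$. It marks one copy, and is possible when $b$ and one copy of $s$ are unmarked.
\item[-] If $k<k'$, a \emph{censored refill} marks $\eta+(k'-|\eta|)s\in\Gamma_{k'}$ and then unmarks $\eta+(k-|\eta|)s\in\Gamma_k$. It marks $k'-k$ copies, and is possible when $\eta$ and $k'$ copies of $s$ are unmarked.
\end{itemize}
In this stage we use censored refills if $k<k'$, and complete refills if $k=k'$.

Each occurrence of $s$ is erased from $\beta_2$ as a cycle of its own. We mark the \emph{other} erased cycles of $\beta_2$ in the order in which they close, keeping the number $R$ of marked copies of $s$ at most $k'$ between two cycles. Suppose that $c\neq s$ closes at step $t$ of $\beta_2$, and put $u=\LE(\beta_2[0,t])$, so that $|uc|\leq d$. Apart from the copies of $s$, the unmarked edges are those of $\eta+u+c+\beta_2[t,|\beta_2|]$. They contain $b$, because $\LE(\beta_2)=\LE(u\,\beta_2[t,|\beta_2|])$.

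As long as $R<|c|$, we perform a refill. This is possible because at least $K-d\geq k'$ copies of $s$ are unmarked. After at most $|c|$ refills we have $|c|\leq R\leq k'$, so at least $k$ copies are unmarked. Put $i=k-|\eta|-|uc|\geq0$. We then perform the \emph{exchange}
\[
\text{mark }\ \eta+u+c+i\,s,\qquad\text{then unmark }\ \eta+u+(i+|c|)\,s.
\]
Both itineraries belong to $\Gamma_k$. The exchange marks $c$, decreases $R$ by $|c|$, and changes nothing else.

\paragraph{Third stage.}
Only $b$ and some copies of $s$ are still unmarked. If $k<k'$, we perform censored refills until fewer than $k'$ copies are unmarked. In both cases, we then mark the remaining copies by complete refills, and we finally mark $b$.

The three stages use at most $4|\beta|$ moves. The number of visits to a state of $B$ is dominated by a geometric variable of mean at most $H$, so that $\sum_\beta p_\beta|\beta|^2\lesssim H^2$. It follows that
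\begin{equation}\label{eq:length}
\sum_\beta p_\beta m_\gamma(\beta)^2\lesssim H^2,\qquad\bar m_\gamma\lesssim H.
\end{equation}

\paragraph{Counting the moves.}
There are at most $2^d$ values of $\Sigma(\beta)$, so we may restrict the sums to $\Sigma(\beta)=\Sigma$. Put $V=B\setminus\Sigma$. Let $\tilde p$ be obtained from $p$ by halving $p(x,x)$ at each $x\in V$ with $p(x,x)>1/2$. Each of these self-loops occurs fewer than $K$ times in $\beta$. Hence
\begin{equation}\label{eq:halving}
p_\beta\leq2^{Kd}\,\tilde p_\beta,\qquad\Lambda(V)\Lambda(B)\lesssim H^d,
\end{equation}
where $\Lambda$ refers to $\tilde p$ and the second bound is Lemma \ref{lem:half}. All the erased cycles of $\beta_1$ lie in $V$. We now apply Lemma \ref{lem:erasure} to each kind of move.
\begin{enumerate}
\item Fix the triple $(u,c,\sigma)$ of the first stage. Cut $\beta$ just before and just after the step that closes $c$. The sum over $\beta$ of $\tilde p_\beta$ times the number of occurrences of this triple is at most $p_{uc}\Lambda(V)\,p_\sigma\Lambda(B)$. The two itineraries used have weight at least $p_{uc}p_\sigma$.

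\item Fix the triple $(\eta,u,c)$ of an exchange. Cut $\beta$ at the end of $\beta_1$ and around the step that closes $c$. The continuations to $\Delta$ have total weight at most one, so the corresponding sum is at most $p_\eta\Lambda(V)\,p_{uc}\Lambda(B)$. Since $p_s>1/2$, the two itineraries used have weight at least $2^{-k}p_\eta p_{uc}$.

\item Fix $\eta$. There are at most $|\beta_2|$ censored refills, and the paths from $x_*$ to $\Delta$ satisfy $\sum_{\beta_2}\tilde p_{\beta_2}|\beta_2|\leq dH$. The corresponding sum is at most $p_\eta\Lambda(V)\,dH\leq dH^dp_\eta$, because $|V|\leq d-1$ here. The two itineraries used have weight at least $2^{-k'}p_\eta$.

\item Fix $\eta$ and $b$. The paths $\beta$ giving these values have total $\tilde p$-weight at most $p_b\Lambda(V)\Lambda(B)$. The itineraries used in the complete refills and in the final move have weight at least $p_b/2$.
\end{enumerate}
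In each item, the number of choices for the fixed paths is bounded in terms of $d$.

Suppose that $k<k'$. Each $\beta$ then uses at most $2k'$ moves of the fourth kind. The four items and (\ref{eq:halving}) give $\bar m_\gamma\lesssim H^dp_\gamma$. Multiplying by the second bound in (\ref{eq:length}), we obtain
\[
\bar m_\gamma^2\lesssim H^{d+1}p_\gamma.
\]
Suppose that $k=k'$. Items 1, 2 and 4 and (\ref{eq:halving}) give $\sum_\beta p_\beta\ind_{\{m_\gamma(\beta)\geq1\}}\lesssim H^dp_\gamma$. The Cauchy--Schwarz inequality and the first bound in (\ref{eq:length}) yield
\[
\bar m_\gamma^2\lesssim H^{d+2}p_\gamma.
\]
Together with (\ref{eq:moves}), this proves (\ref{eq:sharp}).

To prove (\ref{eq:crude}), we apply the first stage to the whole of every $\beta$, and then mark $\LE(\beta)$. Only $\Gamma_0$ is used. Items 1 and 4, with $\tilde p=p$ and $V=B$, give $\bar m_\gamma\lesssim\Lambda(B)^2p_\gamma\leq H^{2d}p_\gamma$.

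\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Upper bounds.}
The measure $U_n$ is a sub-probability, so $\|U_n-U\|\leq1$. Almost surely $p_n$ charges only possible transitions, and therefore $U_n=\sum_\beta p_{n,\beta}\,\mu_n^\beta$. We expand $p_{n,\beta}-p_\beta$ as a telescoping sum, with $p$ before the modified step and $p_n$ after it. The $p_n$-weights of the paths from any state to $\Delta$ sum to at most one. This gives
\begin{equation}\label{eq:decomposition}
\|U_n-U\|\leq\sum_{x\in\{0\}\cup B}G(0,x)\,e_x+\sum_\beta p_\beta\|\mu_n^\beta-\mu^\beta\|,\qquad e_x=\sum_{y\in\X}|p_n(x,y)-p(x,y)|.
\end{equation}

By the strong Markov property and the independence of $L$, given $N_x$, the states used in $p_n(x,\cdot)$ are independent with law $p(x,\cdot)$. Hence $\E[e_x^2\,|\,N_x]\lesssim1/(N_x+1)$. If $G(0,x)>0$, then (\ref{eq:binomial}) and (\ref{eq:coverage}) give
\begin{equation}\label{eq:jumpchain}
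G(0,x)^2\,\E[e_x^2]\lesssim\frac{G(0,x)^2}{nw_x}\leq\frac{H^{d+1}}n.
\end{equation}

Let $\mathcal F$ be the $\sigma$-field generated by the recorded itineraries. Given $\mathcal F$, the total durations are independent, and those attached to $\gamma$ have law $\mu^\gamma$. Since $\sum_\gamma a_\gamma\leq1$, Minkowski's inequality gives $\E[J(\mu)^2\,|\,\mathcal F]\leq1$. For every $\gamma$, we also have
\[
a_\gamma\sqrt{N_\gamma}\,\|\mu_n^\gamma-\mu^\gamma\|\leq J(\mu_n)+J(\mu)\leq2J(\mu)+1.
\]
As $\|\mu_n^\gamma-\mu^\gamma\|\leq1$, this implies
\begin{equation}\label{eq:fit}
\|\mu_n^\gamma-\mu^\gamma\|\leq\frac{2J(\mu)+2}{a_\gamma\sqrt{N_\gamma+1}}.
\end{equation}
Choose $k\leq k'$ in $\mathcal L$, distinct if possible. Each $\gamma\in\Gamma$ is the recorded itinerary with probability at least $\min(\P(L=k),\P(L=k'))\,p_\gamma$. By (\ref{eq:binomial}) and (\ref{eq:fit}),
\[
p_\gamma\,\E\|\mu_n^\gamma-\mu^\gamma\|^2\lesssim1/n,\qquad\gamma\in\Gamma.
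\]
Since $\Gamma$ is finite, (\ref{eq:sharp}) shows that the last sum in (\ref{eq:decomposition}) has second moment $\lesssim H^D/n$. With (\ref{eq:jumpchain}), this proves both upper bounds.

\paragraph{Reduction to two models.}
We use Le Cam's method \cite[Chapter 2]{Tsy09} in the following form. If the laws of one record under two models are at squared Hellinger distance $\mathsf h^2=\int(\sqrt{dP}-\sqrt{dP'})^2\leq1/(4n)$, then the minimax risk is at least $1/16$ times the squared distance between the targets. It therefore suffices to find, for every $\varepsilon\leq1/4$, two models whose targets are at distance $\gtrsim\varepsilon$ and for which $\mathsf h^2\lesssim\varepsilon^2H^{-D}$. Adding $L$ to the record can only increase $\mathsf h^2$.

When $H$ is bounded by a constant, we let the first jump go to $\Delta$ with probability $1/2$ or $1/2+\varepsilon$, and to $C$ otherwise. We may thus assume from now on that $H$ is large.

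We call \emph{progressive chain} the chain that moves from $x\in B$ to $x+1$ with probability $1/H$ and stays at $x$ otherwise, where $d+1$ stands for $\Delta$. It satisfies $G(x,x)=H$. Given $L$, the probability that a record contains at least $j$ such forward moves is at most $(L/H)^j$. The total number $W$ of visits to $d$ is geometric with mean $H$, so that $\P(W\geq H/2)\geq1/2$.

Let $\xi$ have density $\phi(t)=2\sin^2(\pi t)$ on $[0,1]$. Then $\phi\leq2$, $\phi\geq1$ on $[1/4,1/2]$, and for any shift $v$,
\begin{equation}\label{eq:shift}
\int\big(\sqrt{\phi(t)}-\sqrt{\phi(t-v)}\big)^2dt\leq v^2\int\big((\sqrt\phi)'(t)\big)^2dt=\pi^2v^2.
\end{equation}

\paragraph{Lower bound in (i).}
Both models use the progressive chain, with first holding time $\xi$. The holding time at $d$ is $0$ in the first model and $\varepsilon/H$ in the second. All other holding times are zero. The hitting times are $\xi$ and $\xi+\varepsilon W/H$, and their distribution functions at $1/2$ differ by at least
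\[
\P(W\geq H/2)\,\P(1/2-\varepsilon/2<\xi\leq1/2)\geq\varepsilon/4.
\]
The itinerary has the same law in both models. Given the itinerary, the total durations differ by a shift of at most $\varepsilon L/H$, which vanishes unless $d$ has been reached. By (\ref{eq:shift}),
\[
\mathsf h^2\leq\pi^2\varepsilon^2\,\E\big[(L/H)^{d+1}\big].
\]

\paragraph{Lower bound in (ii).}
Let $H\geq32\ell$, and use the progressive chain again. In the first model, the first holding time is $\xi+\varepsilon(\ell-1)/H$ and the others are zero. In the second, the first holding time is $\xi$ and the others are $\varepsilon/H$. The duration of a record with $M=\ell$ has the same law in both models. A record with $M<\ell$ contains $d$ forward moves, and its duration is shifted by at most $\varepsilon\ell/H$. Hence
\[
\mathsf h^2\leq\pi^2\varepsilon^2(\ell/H)^{d+2}.
\]
At time $1/2+\varepsilon(\ell-1)/H$, the two distribution functions of $T$ differ by
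\[
\P(\xi\leq1/2)-\P\Big(\xi\leq\frac12-\frac{\varepsilon(S-\ell)}H\Big)\geq\frac12\cdot\frac\varepsilon4-\frac{2\varepsilon\ell}H\geq\frac\varepsilon{16}.
\]
Here we used that $S-\ell\geq H/4$ with probability at least $1/2$, and that $S-\ell\geq-\ell$ always. This concludes the proof.

\subsection{Proof of Theorem \ref{thm:other}}

We prove the upper bounds for $U$ and the lower bounds for the cure rate. This covers undated records too. They are functions of dated records, and setting all their holding times to zero produces dated records from a model with the same cure rate.

\paragraph{Dated records, upper bound.}
Form $d+1$ disjoint groups of $n'=\lfloor n/(d+1)\rfloor$ records, indexed by $x\in\{0\}\cup B$. From each record of group $x$, keep the first transition from $x$, if any, with its holding time. This gives a stack whose size $N'_x$ is binomial with parameters $(n',\pi_x)$. Given all the sizes, the stored transitions are independent and have the true transition laws. Put
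\[
m=\big\lfloor n'\,\P(L\geq d+1)/(4H^d)\big\rfloor.
\]
If $m=0$, then $n\lesssim H^d$ and there is nothing to prove. Otherwise, $\E N'_x\geq4mG(0,x)$ by (\ref{eq:coverage}).

Build $m$ trajectories one after the other, from $0$ until $C\cup\{\Delta\}$, taking at each step the next unused item in the stack of the current state. A trajectory that meets an empty stack is interrupted and given the value $T=\infty$. The estimator is the empirical distribution of the $m$ hitting times.

For the analysis, complete each interrupted trajectory with fresh randomness, without using the stacks. Every step then uses a new variable with the correct law, so the completed trajectories are independent copies of the process. Let $v_x$ be the probability of visiting $x$, and ignore the states with $v_x=0$. Let $K_x$ be the number of completed trajectories that visit $x$, and $W_x$ their total number of visits to $x$. We have
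\[
\E W_x=mG(0,x)=mv_xG(x,x),\qquad\operatorname{Var}W_x\leq2mv_xG(x,x)^2.
\]
By Chebyshev's inequality,
\[
\P(W_x>N'_x)\leq\P\big(W_x>2mG(0,x)\big)+\P\big(N'_x<2mG(0,x)\big)\leq\frac3{mv_x}.
\]
At most $K_x\ind_{\{W_x>N'_x\}}$ trajectories are interrupted at $x$, and
\[
\E\big[K_x^2\ind_{\{W_x>N'_x\}}\big]\leq2\operatorname{Var}K_x+2(mv_x)^2\,\P(W_x>N'_x)\leq8m.
\]
The estimator thus differs from the empirical distribution of the completed hitting times by $O(1/m)$ in mean square. Its risk is $\lesssim1/m\lesssim H^d/n$.

\paragraph{Dated records, lower bound.}
Take the progressive chain with unit holding times. Let the forward move from $d$ lead to $\Delta$ with probability $1/2$ or $1/2+\varepsilon$, and to $C$ otherwise. The cure rates differ by $\varepsilon$, and $\mathsf h^2\lesssim\varepsilon^2\,\E[(L/H)^d]$.

\paragraph{Unlabelled records, upper bound.}
We work in the commutative convolution algebra of finite signed measures on $[0,\infty)$. Let $Q$ be the matrix $(p(x,y)\mu_{xy})_{x,y\in B}$. Let $Q_0$ and $Q_\Delta$ be the analogous row from $0$ and column to $\Delta$, and put $u_j=\P(S=j,\,T\in\cdot\,)$. As power series in $\zeta$,
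\[
\Phi(\zeta):=\sum_{j\geq0}u_{j+2}\,\zeta^j=Q_0(I-\zeta Q)^{-1}Q_\Delta,\qquad U=u_1+\Phi(1).
\]
With $A(\zeta)=\det(I-\zeta Q)$, the product $A\Phi$ is a polynomial of degree at most $d-1$.

For a second model in $\Theta(H)$, denoted by primes, $AA'(\Phi-\Phi')$ is therefore a polynomial of degree at most $2d-1$. Its coefficients involve only the differences $u_j-u_j'$ with $2\leq j\leq2d+1$, convolved with measures whose total variation is bounded in terms of $d$. Cramer's rule holds in any commutative algebra. As in (\ref{eq:product}), it shows that the inverse of $A(1)$ is a convolution of positive measures, with total mass $\Lambda(B)$ computed for $\tilde p=p$. All the series converge absolutely at $\zeta=1$, and we obtain
\begin{equation}\label{eq:hidden}
\|\Phi(1)-\Phi'(1)\|\lesssim H^d\Lambda(B)\sum_{j=2}^{2d+1}\|u_j-u'_j\|.
\end{equation}

For $j\leq2d+1$, let $\widehat u_j$ give mass $1/(n\P(L\geq j))$ to the duration of each record with $\delta=1$ and $M=j$. Conditioning on the binomial number of such records shows that $\E\|\widehat u_j-u_j\|^2\lesssim|u_j|/n$. Choose the primed model to minimize $\sum_{j=2}^{2d+1}\|u'_j-\widehat u_j\|$ over $\Theta(H)$, up to $1/n$, and estimate $U$ by $\widehat u_1+\Phi'(1)$.

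Let $\rho=\max_{x\in B}p(x,\Delta)$. Then $|u_j|\leq\rho$ for $j\geq2$. Also $\Lambda(B)\leq H^{d-1}\min(H,1/\rho)$, since $G(x,x)\leq1/p(x,\Delta)$. Hence $\rho\Lambda(B)^2\leq H^{2d-1}$, and (\ref{eq:hidden}) bounds the risk by a multiple of $H^{4d-1}/n+H^{4d}/n^2$. This is the required bound when $n\geq H^{4d-1}$. For smaller $n$, we use the zero estimator.

\paragraph{Unlabelled records, lower bound.}
Let $r=1/H\leq1/6$, and let all holding times equal $1$. From $x\in B$, the chain makes each of the following moves with probability $r$: left (from $1$, this means going to $\Delta$), right (except from $d$), and to $C$. Otherwise it stays at $x$. In the second model, an additional probability $\varepsilon r$ is transferred at $d$ from staying to being cured. Both models belong to $\Theta(H)$. We couple them by flagging the steps at which the additional cure occurs, which the first model ignores.

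With probability at least $\varepsilon9^{-d}$, the first $2d$ moves or flags are $d-1$ right moves, one flag and $d$ left moves. The cure rates thus differ by at least $\varepsilon9^{-d}$.

Let $g_j$ and $g'_j$ be the probabilities of $\{S=j\}$ in the two models. For this event to occur in the first model only, we need $d-1$ right moves, a flag and $d-1$ left moves before step $j$, and a left move at step $j$. Therefore, for $j\geq2$,
\[
0\leq g_j-g'_j\leq\varepsilon r(rj)^{2d-1},\qquad g_j\geq r(1-3r)^j\geq re^{-6rj}.
\]
In the first model, $\P(S=\infty)\geq1/3$. By the Cauchy--Schwarz inequality, the censored outcome then contributes to the $\chi^2$ divergence, given $L$, at most three times as much as the other outcomes together. Since the $\chi^2$ divergence dominates $\mathsf h^2$,
\[
\mathsf h^2\leq4\,\E\Big[\sum_{j=2}^L\frac{(g_j-g'_j)^2}{g_j}\Big]\leq4\varepsilon^2\,\E\big[(L/H)^{4d-1}e^{6L/H}\big].
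\]
This is $\lesssim\varepsilon^2H^{-(4d-1)}$ for large $H$, by the moment condition.

\subsection{Proof of Remark \ref{rem:scale}}

Freeze the process at step $S$. Then $(Y_{mi},E_{mi})_{i\geq0}$ is again a process of the type considered, with the same hitting time. Each kind of record with follow-up $mL$ determines the same kind of record for the new process with follow-up $L$. The new mean numbers of visits are at most
\[
1+\max_{x\in B}\sum_{i\geq1}\P(Y_{mi}\in B\,|\,Y_0=x)\leq1+dH/m,
\]
which gives the upper bounds. In the lower bounds, the four estimates of $\mathsf h^2$ depend on the follow-up and on $H$ only through their ratio. They apply when $H/m$ is large, and the one-step example applies when it is bounded.

\subsection{Proof of Theorem \ref{thm:kernel}}

\paragraph{Distribution function.}
Write $(p,\mu)=(p_z,\mu_z)$. We condition on the number $N$ of selected records, which are then independent and identically distributed, and we put $\epsilon^2=h^{2\alpha}+1/(N+1)$.

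Given its itinerary $\gamma$, the duration of a selected record follows a mixture of the laws $\mu_{z'}^\gamma$ with $|z'-z|\leq h$. This mixture is within $c_0|\gamma|h^\alpha$ of $\mu^\gamma$. Since $\sum_\gamma a_\gamma|\gamma|\leq2$, we have
\[
\E[J(\mu)^2\,|\,N,\mathcal F]\lesssim1+Nh^{2\alpha}.
\]
An itinerary $\gamma\in\Gamma_0$ is recorded with probability at least $\kappa(p_\gamma-c_1h^\alpha)$, where $c_1=(2d+1)c_0$. If $p_\gamma>2c_1h^\alpha$, then (\ref{eq:binomial}) and (\ref{eq:fit}) give
\[
p_\gamma^2\,\E\big[\|\mu_n^\gamma-\mu^\gamma\|^2\,\big|\,N\big]\lesssim\epsilon^2.
\]
If $p_\gamma\leq2c_1h^\alpha$, the same bound holds because the norm is at most one.

Similarly, the states used in $p_n(x,\cdot)$ follow a mixture of the laws $p_{z'}(x,\cdot)$. A selected record contains a transition from $x$ with probability at least $\kappa(w_x-c_2h^\alpha)$, for a constant $c_2$. Separating the cases $w_x>2c_2h^\alpha$ and $w_x\leq2c_2h^\alpha$ gives $w_x^2\,\E[e_x^2\,|\,N]\lesssim\epsilon^2$.

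We insert these bounds in (\ref{eq:decomposition}), using (\ref{eq:crude}) and $G(0,x)\leq H^dw_x$. The variable $N$ is binomial with success probability $\gtrsim h^q$, so (\ref{eq:binomial}) yields
\[
\E\|U_{n,z}-U_z\|^2\lesssim h^{2\alpha}+(nh^q)^{-1}\lesssim n^{-\frac{2\alpha}{2\alpha+q}}.
\]

\paragraph{Density.}
The selected exponential model has a hitting-time distribution within $2\|U_{n,z}-U_z\|+1/n$ of $U_z$. It is therefore enough to show that the difference $g$ of two densities in the exponential class satisfies
\begin{equation}\label{eq:norms}
\Big(\int_0^\infty g(t)^2dt\Big)^{1/2}\lesssim\sup_{0\leq t\leq1}\Big|\int_0^tg(v)\,dv\Big|.
\end{equation}
Consider the generator of such a model, restricted to $\{0\}\cup B$. Its eigenvalues have modulus at most $2\lambda_{\max}$. The mean exit time from $\{0\}\cup B$ is at most $(1+dH)/\lambda_{\min}$ from every state. By the Perron--Frobenius theorem, the real parts of the eigenvalues are thus at most $-\lambda_{\min}/(1+dH)$.

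By the Cayley--Hamilton theorem, $g$ solves a monic linear differential equation of order $2d+2$, whose characteristic roots lie in a fixed compact subset of the open left half-plane. Both sides of (\ref{eq:norms}) are continuous functions of these roots and of the initial vector $(g(0),\ldots,g^{(2d+1)}(0))\in\mathbb C^{2d+2}$. They are homogeneous in this vector and positive when it is non-zero. Their ratio is bounded by compactness, which proves (\ref{eq:norms}).

\end{document}
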